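# How Many Outliers Does Convex Segmentation Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier-robust convex segmentation combines a Huber loss with a weighted total variation penalty. We determine how many outliers it takes to corrupt the resulting segmentation when the weights and parameters are chosen optimally. For $n$ samples forming segments of length at least $n/K$, the answer is asymptotically $n/K^3$ as $K$ grows, in every dimension. Parabolic weights attain this value, the customary square-root weights attain half of it, and uniform weights fail at one outlier. We also find the optimal localization error under bounded noise, up to constants. In particular, for noisy segments of length $n^\beta$, some weighting is consistent if and only if $\beta>4/5$.

## 1 Introduction

Segmenting a sequence means finding the points at which its level changes. Katz and Crammer (2014) start from a combinatorial formulation with one budget for segments and another for outliers. They relax it to a convex program, Outlier-Robust Convex Sequential (ORCS) segmentation, in which each candidate boundary has a weight $w_i$. Among the weights $w_i=(i(n-i))^\alpha$ they single out $\alpha=1/2$, for which the first split agrees with the unrelaxed solution. Their theory covers two segments and no outliers, and their evidence for robustness is experimental.

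We ask how much robustness survives the relaxation, and which weights preserve the most. Suppose that segments have length at least $n/K$. Without noise, $M$ outliers move the boundaries of the unrelaxed solution by at most $2M$. We show that the best error achievable by ORCS, over all weights and parameters, is asymptotically $K^2M/2$, and that it is achieved at $\alpha=1$. Noise contributes a further term of order $K^4$, for which we also prove matching bounds.

**Notation:** Intervals such as $(a,b]$ consist of integers, and $\|\cdot\|$ is the Euclidean norm. For $\mu_1,\dots,\mu_n\in\mathbb R^d$, the set of *boundaries* is $B(\mu)=\{0,n\}\cup\{t:\mu_{t+1}\ne\mu_t\}$.

## 2 Outlier Tolerance of Convex Segmentation

Given samples $x_i\in\mathbb R^d$, ORCS solves
$$\min_{\mu,z}\ \frac12\sum_{i=1}^n\|x_i-z_i-\mu_i\|^2+\lambda\sum_{i=1}^{n-1}w_i\|\mu_{i+1}-\mu_i\|+\gamma\sum_{i=1}^n\|z_i\| \tag{1}$$
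and reports $B(\mu)$. Here $\lambda,w_i>0$ and $0<\gamma\le\infty$. The case $\gamma=\infty$ is the weighted group fused Lasso. We write $\lambda_i=\lambda w_i$ and $\lambda_0=\lambda_n=0$.

Fix an even integer $\Delta\ge4$ and put $K=n/\Delta$. A signal $\theta$ is *admissible* if its segments have length at least $\Delta$ and its jumps have norm at least $\kappa>0$. The clean samples are $\theta_i+\xi_i$, where the $\xi_i$ are independent and centered, with $\|\xi_i\|\le\sigma$. An adversary sees these samples and replaces at most $M$ of them arbitrarily.

The *error* of $\mu$ is the Hausdorff distance between $B(\mu)$ and $B(\theta)$. Fix $\delta\in(0,1)$. For a given tuning $(w,\lambda,\gamma)$, let $E$ be the smallest integer with the following property: for each admissible signal and noise law, with probability at least $1-\delta$, every minimizer has error at most $E$ under every corruption.

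Let $E_*$ be the minimum of $E$ over all tunings. Let $E_\alpha$ be its minimum over $(\lambda,\gamma)$ for the weights $w_i=(i(n-i))^\alpha$. We speak of *breakdown* when $E\ge\Delta/2$, which is the error caused by a false boundary in the middle of a shortest segment.

### 2.1 Error bounds

**Theorem 1.** *For $\alpha,\epsilon\in(0,1]$ there are $K_0,C,\zeta>0$, depending only on $\alpha$ and $\epsilon$, such that the following holds in every dimension. If $K\ge K_0$, $M\ge1$ and*
$$R:=(1+\epsilon)\frac{K^2M}{2\alpha}+C\Big(K^2M\frac\sigma\kappa+K^4\frac{\sigma^2}{\kappa^2}\log\frac K\delta\Big)\le\frac\Delta2,$$
*then $E_\alpha<R$. A suitable tuning is*
$$\gamma=\frac\kappa8+\frac\sigma\zeta,\qquad \lambda_i=\Big(1-\frac{\epsilon}{10}\Big)\frac{\kappa\Delta}{16}\Big(\frac{4i(n-i)}{n^2}\Big)^\alpha .$$

This tuning does not use $M$. The next result shows that the leading constant is sharp for each $\alpha$, and that no weights, however irregular, improve on the parabola.

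**Theorem 2.** *Let $\sigma=0$, $M\ge1$, $\epsilon\in(0,1/2]$ and $K\ge K_0(\epsilon)$. Then, for all $\alpha\in(0,1]$,*
$$E_*\ge\tfrac12\min\{(1-\epsilon)K^2M,\Delta\},\qquad E_\alpha\ge\tfrac12\min\{(1-\epsilon)K^2M/\alpha,\Delta\},\qquad E_0\ge\tfrac12\Delta .$$
*For $d=1$, these bounds persist if the Huber loss is replaced by any even, differentiable, convex loss minimized only at $0$.*

The terms involving noise are also unavoidable.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $K$, $\Delta$, $1/\delta$ and $K^2\sigma/\kappa$ are all at least $C$, then for every $M\ge0$,*
$$E_*\ge c\min\Big\{\Delta,\ K^2M\Big(1+\frac\sigma\kappa\Big)+K^4\frac{\sigma^2}{\kappa^2}\log\frac1\delta\Big\}.$$

For $M\ge1$ and $\delta\le1/K$, Theorems 1 and 3 match up to constants.

Experiments often select $(\lambda,\gamma)$ in hindsight. This does not help, provided that a detected jump is required to point in the right direction.

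**Proposition 4.** *In the setting of Theorem 2, let $d=1$ and $R=\lceil\frac12\min\{(1-\epsilon)K^2M,\Delta\}\rceil$. For every $w$ there is a single corrupted admissible signal on which, for all $(\lambda,\gamma)$, every minimizer fails in one of two ways: its error is at least $R$, or some true jump has no estimated jump of the same sign at distance less than $R$.*

All four results are proved in Appendix A.

### 2.2 Analysis of the optimality conditions

Minimizing (1) over $z$ leaves the Huber loss. Its gradient $\psi$ is the projection onto the ball of radius $\gamma$, which is monotone and 1-Lipschitz. Put $g_i=\psi(\mu_i-x_i)$ and $u_i=\sum_{j\le i}g_j$. Every minimizer satisfies
$$\|u_i\|\le\lambda_i,\qquad \mu_{i+1}-\mu_i=\rho_iu_i\ \text{ with }\rho_i\ge0,\qquad \|u_i\|=\lambda_i\ \text{ for } i\in B(\mu). \tag{2}$$
Reversing time preserves these conditions and changes the sign of $u$.

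An informal calculation in one dimension explains the answer. A bump of length $\Delta$ changes $u$ by at most $\gamma\Delta$, so detecting it requires $\lambda_i\le\gamma\Delta/2$. A nonnegative profile of this height on $[0,n]$ has $-\lambda''\le4\gamma\Delta/n^2$ somewhere. Place two upward jumps there, at $a$ and $b=a+\Delta$. Between them, $u$ follows a chord lying at most $2\gamma\Delta(t-a)(b-t)/n^2$ below $\lambda_t$. Now $M$ outliers just before $t$ lift $u_t$ by about $\gamma M(b-t)/\Delta$. This closes the gap, and creates a boundary, whenever $t-a<K^2M/2$.

To make this rigorous we replace curvature by chord slopes. When an index $t$ is fixed, we write
$$S_i=\frac{\lambda_t-\lambda_i}{|t-i|}\qquad(i\neq t).$$
If $\lambda_i=\Lambda f(i/n)$ for a smooth $f$ and $i<t<j$, then for some $y\in(i/n,j/n)$,
$$S_i+S_j=-\frac{\Lambda f''(y)}{2n^2}\,(j-i). \tag{3}$$

## 3 Comparative Study

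We compare the methods analytically, using the bounds above.

### 3.1 Outliers alone

Let $\sigma=0$ and $4M<\Delta$. Give the unrelaxed problem the true number of segments and an outlier budget of $M$. Its optimal loss is zero, so any solution agrees with $\theta$ outside $2M$ indices. The solution therefore has a boundary within $2M$ of each true one, and these exhaust its budget.

The table compares this with ORCS. The two middle rows hold up to factors $1+o(1)$ as $K\to\infty$, with counts rounded up.

| Method | Error before breakdown | Outliers needed for breakdown |
|---|---|---|
| Unrelaxed problem | $\le 2M$ (for $4M<\Delta$) | $\ge n/(4K)$ |
| ORCS, $\alpha=1$ or optimal weights | $K^2M/2$ | $n/K^3$ |
| ORCS, $\alpha=1/2$ | $K^2M$ | $n/(2K^3)$ |
| ORCS, $\alpha=0$ | not applicable | $1$ |

In particular, if $\Delta\le(1-\epsilon)n^{2/3}$ and $n$ is large, one outlier breaks every tuning.

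### 3.2 Noise alone

Fix $\sigma/\kappa>0$ and let $\Delta\asymp n^\beta$ with $0<\beta<1$. By Theorems 1 and 3, some tuning has error $o(\Delta)$ with probability tending to one, uniformly over the model, exactly when $\beta>4/5$. For comparison, $\ell_0$-penalized least squares needs only polylogarithmic spacing for scalar data (Wang, Yu, and Rinaldo 2020).

## 4 Related Work and Conclusion

The closest results concern the squared loss without outliers. Rojas and Wahlberg (2014) use the same Hausdorff criterion and prove that uniform weights are inconsistent when consecutive jumps have the same sign. We take from them the staircase example and the view of (2) as a constrained random walk. Owrang et al. (2017) show for scalar data that the normalized fused Lasso, corresponding to $\alpha=1/2$, is consistent as the noise variance tends to zero. Bleakley and Vert (2011) propose these weights for vector data, prove consistency for one change point as $d\to\infty$, and state a conjecture for several. Our bounds allow a fixed noise level, a growing number of segments and adversarial outliers, and they establish optimality over all weights.

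On the robust side, Fearnhead and Rigaill (2019) pair robust losses with an $\ell_0$ penalty. Li and Yu (2021) study the statistical limits of change-point detection under Huber contamination. Sun et al. (2019) bound the classical breakdown point of Huber convex clustering, which concerns the boundedness of the fitted values and not the partition. The touching parabola in Lemma 7 is a standard device from maximum principles for elliptic equations.

We have shown that the relaxation (1) loses a factor of order $K^2$ in outlier tolerance, and that parabolic weights make this loss asymptotically smallest. We have not optimized $K_0$ or the constants in the noise terms. The lower bounds concern the boundaries of the minimizer itself, however small its jumps. They do not apply to post-processing (Lin et al. 2016), nonconvex penalties (Malek-Mohammadi, Rojas, and Wahlberg 2016), or data-dependent weights. The tolerance of the top-down version of ORCS remains to be determined.

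## References

- Bleakley, K., and Vert, J.-P. 2011. The group fused Lasso for multiple change-point detection. arXiv:1106.4199.
- Fearnhead, P., and Rigaill, G. 2019. Changepoint detection in the presence of outliers. *JASA* 114.
- Katz, I., and Crammer, K. 2014. Outlier-robust convex segmentation. arXiv:1411.4503.
- Li, M., and Yu, Y. 2021. Adversarially robust change point detection. arXiv:2105.10417.
- Lin, K.; Sharpnack, J.; Rinaldo, A.; and Tibshirani, R. J. 2016. Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. Preprint.
- Malek-Mohammadi, M.; Rojas, C. R.; and Wahlberg, B. 2016. A class of nonconvex penalties preserving overall convexity in optimization-based mean filtering. arXiv:1604.06589.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Owrang, A.; Malek-Mohammadi, M.; Proutiere, A.; and Jansson, M. 2017. Consistent change point detection for piecewise constant signals with normalized fused LASSO. *IEEE Signal Process. Lett.* 24.
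- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Rojas, C. R., and Wahlberg, B. 2014. On change point detection using the fused lasso method. arXiv:1401.5408.
- Sun, Q., et al. 2019. Resistant convex clustering. arXiv:1906.09581.
- Wang, D.; Yu, Y.; and Rinaldo, A. 2020. Univariate mean change point detection: Penalization, CUSUM and optimality. *Electron. J. Stat.* 14.

## A Proofs

### A.1 Proof of Theorem 1

Rescale so that $\kappa=8$, and set
$$\eta=\epsilon/40,\qquad \zeta=10^{-7}\eta^3,\qquad \tau=\eta\alpha/K^2,\qquad r=\lceil\eta R\rceil .$$
Then $\gamma=1+\sigma/\zeta$ and $\lambda_i=\Lambda f(i/n)$, where $\Lambda=(1-4\eta)\Delta/2$ and $f(y)=(4y(1-y))^\alpha$. Note that $f''\le-8\alpha$ and $f(y)\ge2\min(y,1-y)$. For $C$ and $K_0$ large enough,
$$\sigma\le\zeta\gamma,\qquad \gamma M\le\frac{2\alpha R}{(1+\epsilon)K^2},\qquad r\le2\eta R,\qquad \lambda_t\ge\frac{\min(t,n-t)}{2K}. \tag{4}$$

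Fix a minimizer $\mu$. Call an element of $B(\mu)$ *deep* if its distance from $B(\theta)$ is at least $r$. The *core* of a true segment $(a,b]$ is $(a+r,b-r]$. The following lemma removes the nonlinearity of the loss wherever a false boundary could occur.

**Lemma 5.** *If a true segment contains a deep boundary, then $\|\mu_i-\theta_i\|\le\eta\gamma$ on its core.*

*Proof.* Translate so that $\theta=0$ on the segment $(a,b]$, and let $h=\eta\gamma$. Every value of $\mu$ on the core equals $\mu_t$ or $\mu_{t+1}$ for some deep boundary $t$. Suppose that such a value $v$ has $\|v\|>h$. Put
$$\nu=v/\|v\|,\qquad e=u_t/\lambda_t,\qquad \omega=\langle\nu,e\rangle,\qquad k=\lfloor\lambda_t/(8\gamma)\rfloor .$$
Time reversal changes the sign of $\omega$. By (4), $\lambda_t\ge\eta K\gamma M/4$. Hence, for large $K$,
$$\lambda_t\le16\gamma k,\qquad k\le\Delta/16,\qquad 2M\le\zeta\min(k,r).$$
Also $0<t\pm k<n$, because $\lambda_t=\|u_t\|\le\gamma\min(t,n-t)$.

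For $|j-t|\le k$ we have $\|u_j/\lambda_t-e\|\le1/8$. So by (2), for each $t<i\le t+k$ we can write $\mu_i=v+se'$ with $s\ge0$ and $\|e'-e\|\le1/8$. If $\omega\ge-1/8$, this gives
$$\langle\mu_i,\nu+e\rangle\ge\tfrac58(\|v\|+s),\qquad \|\mu_i\|\le\tfrac98(\|v\|+s),\qquad \langle\mu_i,e\rangle\ge\omega\|v\|+\tfrac78s .$$
In particular $\|\mu_i\|\ge\|v\|/4>h/4$, and $p_i=\psi(\mu_i)$ satisfies
$$\langle p_i,\nu+e\rangle\ge h/8,\qquad \langle p_i,e\rangle\ge-4|\omega|\gamma,\qquad \langle p_i,e\rangle\ge\omega h/8\ \text{ if }\omega\ge0. \tag{5}$$
Moreover, if $\ell\ge\min(k,r)$ and $t+\ell\le b$, then
$$\Big\|u_{t+\ell}-u_t-\sum_{t<i\le t+\ell}p_i\Big\|\le\sigma\ell+2\gamma M\le2\zeta\gamma\ell. \tag{6}$$

*Case 1: $\Delta/2\le t\le n-\Delta/2$.* By concavity, the Lipschitz constant of $i\mapsto\lambda_i$ on $[\Delta/4,n-\Delta/4]$ is at most $2K^{-\alpha}\le\zeta\gamma$. First orient time so that $\omega\ge0$, and take $\ell=\min(k,r)$. We have $\langle u_{t+\ell}-u_t,e\rangle\le\lambda_{t+\ell}-\lambda_t\le\zeta\gamma\ell$. With (5) and (6), this gives $|\omega|\le24\zeta/\eta$.

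Consequently (5) holds in both orientations. Now orient time so that $b-t\ge\Delta/2$, and let $Z=u_{t+k}-u_t$. By (5) and (6),
$$\|Z\|\ge(\eta/16-2\zeta)\gamma k\ge\eta\gamma k/32,\qquad \langle Z,e\rangle\ge-98\zeta\gamma k/\eta .$$
On the other hand, $\|u_{t+k}\|\le\lambda_t+\zeta\gamma k$, so
$$\|Z\|^2=\|u_{t+k}\|^2-\lambda_t^2-2\lambda_t\langle Z,e\rangle\le200\zeta\lambda_t\gamma k/\eta\le3200\zeta(\gamma k)^2/\eta .$$
These bounds are incompatible, since $3200\zeta/\eta<(\eta/32)^2$.

*Case 2: $t<\Delta/2$ or $t>n-\Delta/2$.* Orient time so that $\omega\ge0$. Then let $j=\Delta$ if $t<\Delta/2$, and $j=n$ otherwise. The interval $(t,j]$ lies in the true segment, and $j-t\ge r$. Put $\nu_i=\mu_i/\|\mu_i\|$ and $q_i=\langle u_i,\nu_i\rangle$, and let $M_i$ count the outliers in $(t,i]$. We show by induction that, for $t<i\le j$,
$$\|\mu_i\|\ge h/4,\qquad q_i\ge(i-t)h/8-2\gamma M_i .$$

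The first inequality is already known for $i\le t+k$. For larger $i$, the induction hypothesis gives $q_{i-1}>0$, so
$$\|\mu_i\|\ge\langle\mu_i,\nu_{i-1}\rangle=\|\mu_{i-1}\|+\rho_{i-1}q_{i-1}\ge h/4 .$$

For the second, write $q_i=\langle u_{i-1},\nu_i\rangle+\langle g_i,\nu_i\rangle$. The first term is nonnegative for $i=t+1$, because $\omega\ge0$. For later $i$ it is at least $q_{i-1}$, by (2) and the monotonicity of $v\mapsto v/\|v\|$. The second term is at least $h/4-\sigma\ge h/8$ at a clean sample, and at least $-\gamma\ge h/8-2\gamma$ at an outlier. This completes the induction.

It follows that $\lambda_j\ge q_j\ge(j-t)h/16$. This is impossible for $j=n$, since $\lambda_n=0$. It is impossible for $j=\Delta$ and large $K$, since $\lambda_\Delta\le(4/K)^\alpha\Delta/2<\eta\Delta/32$. ∎

**The noise event.** For independent centered vectors in a Hilbert space with norms at most $\sigma$, Pinelis (1994, Theorem 3.5) gives
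$$\mathbb P\Big(\max_{k\le N}\|\xi_1+\dots+\xi_k\|\ge y\Big)\le2e^{-y^2/(2N\sigma^2)} .$$
Hence a window of $N$ indices contains an interval whose sum has norm above $y$ with probability at most $2e^{-y^2/(8N\sigma^2)}$. We claim that, with probability at least $1-\delta$, all intervals $I$ satisfy:

- **(N1)** $\|\sum_I\xi_i\|\le\tau\ell$ if $I\subset(a-\ell,a+\ell]$ for some $a\in B(\theta)$ and integer $\ell\ge R$.
- **(N2)** $\|\sum_I\xi_i\|\le\tau\Delta/2$ if $|I|\le\Delta$.

This is trivial if $\sigma=0$. Otherwise, for (N1) use the windows of radius $\lfloor2^{j+1}R\rfloor$ around each $a$, with $y=\tau2^jR$ and $j\ge0$. For (N2) use the windows $(j\Delta,(j+2)\Delta]$. For large $C$ we have $X:=\tau^2R/(32\sigma^2)\ge2\log(K/\delta)$. The total failure probability is then at most
$$(K+1)\Big(2\sum_{j\ge0}e^{-2^jX}+2e^{-X}\Big)\le6(K+1)e^{-X}\le\delta .$$
Assume (N1) and (N2) from now on.

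**No false boundaries.** Suppose that $t\in B(\mu)$ has distance at least $R$ from $B(\theta)$. Let $(a,b]$ be its true segment, translated so that $\theta=0$ there and oriented so that $t-a\le b-t$. By Lemma 5, $g_i=\mu_i-\xi_i$ at every clean sample of the core. Put
$$D=\min(t-a,\Delta/2)\ge R,\qquad \ell_-=D-r,\qquad \ell_+=\Delta-D-r .$$
Then $\ell_+\ge\ell_-\ge(1-2\eta)D$, and $(t-\ell_-,t+\ell_+]$ lies in the core. Every subinterval $I$ of the form $(j,t]$ or $(t,j]$ satisfies $\|\sum_I\xi_i\|\le\tau(|I|+D)$. This follows from (N1) if $D=t-a$, and from (N2) otherwise.

Let $e=u_t/\lambda_t$, $m_i=\langle\mu_i,e\rangle$, $U_i=\langle u_i,e\rangle$ and $y=m_t$. Then $m_{i+1}-m_i=\rho_iU_i$ and $|y|\le\eta\gamma$. Let $M_-$ and $M_+$ count the outliers in $(t-\ell_-,t]$ and $(t,t+\ell_+]$, and set
$$N_\pm=(1+2\eta)\gamma M_\pm+\tau D .$$
By (4), $N_\pm\le4D/K^2\le\lambda_t$.

For $t\le j\le t+\ell_+$, if $m_i\ge y$ on $(t,j]$, then
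$$U_j\ge A(j):=\lambda_t+(j-t)(y-\tau)-N_+ .$$
Indeed, a clean sample contributes at least $y-\langle\xi_i,e\rangle$, and an outlier falls short of this by at most $\gamma+|y|+\sigma$.

Suppose that $A(t+\ell_+)>\lambda_{t+\ell_+}$. Since $A(t)\ge0$, the affine function $A$ is nonnegative on the whole window. By induction on $j$, we get $U_j\ge A(j)\ge0$ and $m_{j+1}\ge m_j\ge y$ throughout. At $j=t+\ell_+$ this violates (2). Therefore
$$S_{t+\ell_+}\le-y+\tau+N_+/\ell_+ .$$
Going left, the condition $m_i\le y$ on $(j,t]$ gives $U_j\ge\lambda_t-(t-j)(y+\tau)-N_-$. The same induction yields
$$S_{t-\ell_-}\le y+\tau+N_-/\ell_- .$$

Adding the two bounds and using (4),
$$S_{t-\ell_-}+S_{t+\ell_+}\le6\tau+\frac{(1+2\eta)\gamma M}{(1-2\eta)R}\le\frac{2\alpha}{K^2}\Big(3\eta+\frac{1+2\eta}{(1-2\eta)(1+40\eta)}\Big)<\frac{2\alpha}{K^2}(1-6\eta).$$
But $\ell_-+\ell_+\ge(1-2\eta)\Delta$ and $f''\le-8\alpha$. So by (3), the left side is at least $2\alpha(1-4\eta)(1-2\eta)/K^2$, a contradiction.

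**No missed boundaries.** Suppose that $a\in B(\theta)$ has no element of $B(\mu)$ at distance less than $R$. By the previous step, $\mu$ equals a constant $v$ on $(a-\Delta/2,a+\Delta/2]$. We show that $\|v-\theta_{a+1}\|<4$. By symmetry $\|v-\theta_a\|<4$ as well, which contradicts $\kappa=8$.

Translate so that $\theta_{a+1}=0$, and assume $v\ne0$. Let $\nu=v/\|v\|$. Suppose that $\mu=v$ on an interval $J$ of this true segment, with $|J|\le\Delta$. The function
$$F(s)=\sum_{i\in J}\langle\psi(s\nu-\xi_i),\nu\rangle$$
is nondecreasing, and $F(\|v\|)\le2\Lambda+2\gamma M$ by (2). For $0\le s\le\gamma-\sigma$, (N2) gives $F(s)\ge s|J|-\tau\Delta/2$. Since $2\Lambda+2\gamma M+\tau\Delta/2\le(1-3\eta)\Delta$, we conclude that
$$\|v\|\le(1-3\eta)\Delta/|J|\quad\text{whenever the right side is less than }\gamma-\sigma. \tag{7}$$

There are three cases.

- If $\gamma\ge4$, apply (7) to $J=(a,a+\Delta/2]$ to get $\|v\|<2$.
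- If $\gamma<4$ and the segment contains a deep boundary, Lemma 5 gives $\|v\|=\|\mu_{a+r+1}\|<4$.
- If the segment contains no deep boundary, then $\mu=v$ on $J=(a+r,a+\Delta-r]$. Since $|J|\ge(1-2\eta)\Delta$ and $\gamma-\sigma\ge1$, (7) gives $\|v\|<1$. ∎

### A.2 Proof of Theorem 2

If the samples lie on a line, so does every minimizer: projecting $\mu$ onto the line lowers the loss and lengthens no jump. It therefore suffices to take $d=1$, here and in A.3. In this section we use only that $\psi$ is odd, nondecreasing and positive on $(0,\infty)$. This covers the general losses in the statement.

**Lemma 6.** *Let $p=\lfloor n/2\rfloor$, and let $x=\theta$ equal $\kappa$ on $(p,p+\Delta]$ and $0$ elsewhere. If a minimizer has error less than $\Delta/2$, then $\lambda_j\le\psi(\kappa)\Delta/2$ for some $j$ with $|j-n/2|\le2\Delta$.*

*Proof.* We have $\mu\ge0$, since otherwise truncation lowers the objective. So $g_i\ge-\psi(\kappa)$ on the bump and $g_i\ge0$ off it. Take boundaries $j_1<j_2$ at distance less than $\Delta/2$ from $p$ and $p+\Delta$, respectively.

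If $u_{j_1}<0$, then $\lambda_{j_1}=-\sum_{i\le j_1}g_i\le\psi(\kappa)\Delta/2$. If $u_{j_2}>0$, then $\lambda_{j_2}=-\sum_{i>j_2}g_i\le\psi(\kappa)\Delta/2$. Otherwise $\lambda_{j_1}+\lambda_{j_2}=u_{j_1}-u_{j_2}\le\psi(\kappa)\Delta$. ∎

**Lemma 7.** *For large $K$ there is an index $t\in(4\Delta,n-4\Delta)$, depending only on $w$ and $\Delta$, with the following property. If $\lambda_{j_0}\le\Lambda$ for some $|j_0-n/2|\le6\Delta$, then for all $0\le i<t<j\le n$,*
$$S_i,S_j\le s,\qquad\text{and}\qquad S_i+S_j\le\chi(j-i)\ \text{ when } j-i\le2\Delta, \tag{8}$$
*where $s=5\Lambda/n$ and $\chi=4(1+O(1/K))\Lambda/n^2$. For the weights $(i(n-i))^\alpha$ with $0\le\alpha\le1$, $\chi$ may be multiplied by $\alpha$.*

*Proof.* Let $P_i=(i-4\Delta)(n-4\Delta-i)$. Let $t$ minimize $w_i/P_i$ among the indices with $P_i>0$, and put $\chi'=\lambda_t/P_t$. Then $\lambda_i\ge\chi'P_i$ on $[0,n]$, with equality at $t$. Comparing chords gives $S_i,S_j\le\chi'n$ and $S_i+S_j\le\chi'(j-i)$. Finally, $\chi'\le\Lambda/P_{j_0}=4(1+O(1/K))\Lambda/n^2$.

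For the power weights take $t=\lfloor n/2\rfloor$ instead. Write $\lambda_i=\Lambda'f(i/n)$ with $f$ as in A.1, so that $\Lambda'\le(1+O(1/K))\Lambda$. Concavity gives $S_i,S_j\le\lambda_t/t\le s$. The second bound follows from (3), because $-f''=8\alpha(1+O(1/K))$ within $3/K$ of $1/2$. ∎

We next record a consequence of (2). Suppose that $t\notin B(\mu)$, and put $v=\mu_t=\mu_{t+1}$. Let $i<t$ be the last index with $\mu_i<v$, or $0$ if there is none. Let $j>t$ be the first index with $\mu_{j+1}>v$, or $n$ if there is none. Then $i,j\in B(\mu)$, $u_i=\lambda_i$ and $u_j=\lambda_j$. Also $\mu\ge v$ on $(i,t]$ and $\mu\le v$ on $(t,j]$. Since $u_t\le\lambda_t$,
$$\frac1{t-i}\sum_{i<k\le t}\psi(v-x_k)\le S_i,\qquad \frac1{j-t}\sum_{t<k\le j}\psi(v-x_k)\ge-S_j . \tag{9}$$

Given $H\ge\kappa$ and $a$, put $b=a+\Delta$ and $G=\psi(H)$. The *staircase* is the signal equal to $-2H$ on $(0,a]$, to $0$ on $(a,b]$, and to $2H$ on $(b,n]$.

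**Lemma 8.** *Suppose that (8) holds at $t\in(4\Delta,n-4\Delta)$ with $s\le G/10$. Let $R,M'$ be integers with $2\le2M'\le R\le\Delta/2$. Take the staircase with $a=t-R$, and replace the samples in $(t-M',t]$ by $-2H$. If a minimizer has error less than $R$, then $(G-s)M'/R\le\chi\Delta$.*

*Proof.* The index $t$ has distance $R$ from $B(\theta)$, so $t\notin B(\mu)$ and (9) applies. Samples up to $t$ are nonpositive and later ones are nonnegative. Hence $|\psi(v)|\le s$, and so $|v|<H$. It follows that $\psi(v+2H)\ge G$ and $\psi(v-2H)\le-G$.

Let $\phi_-$ be the fraction of samples in $(i,t]$ equal to $-2H$, and $\phi_+$ the fraction in $(t,j]$ equal to $2H$. Subtracting the inequalities in (9) gives
$$(G-s)(\phi_-+\phi_+)\le S_i+S_j\le2s. \tag{10}$$
Thus $\phi_-+\phi_+<1/2$. This excludes $i<R$ and $j>n-R$, either of which would make one fraction at least $2/3$. As the error is less than $R$, we obtain $|i-a|<R$ and $|j-b|<R$.

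Let $k_-=\max(a-i,0)$ and $k_+=\max(j-b,0)$. Using $R\ge2M'$, $R+k_-\le\Delta$ and $j-t\le\Delta$,
$$\phi_-\ge\frac{M'+k_-}{R+k_-}\ge\frac{M'}R\Big(1+\frac{k_-}\Delta\Big),\qquad \phi_+\ge\frac{k_+}\Delta .$$
Since $j-i\le\Delta+k_-+k_+\le2\Delta$, we get $\phi_-+\phi_+\ge M'(j-i)/(R\Delta)$. Combine this with (8) and (10). ∎

To prove the theorem, read $\alpha=1$ in the case of arbitrary weights. Let $R$ be the ceiling of the claimed lower bound, and let $M'=\min(M,\lfloor R/2\rfloor)$. Suppose that $E<R$. By Lemma 6, we may apply Lemma 7 with $\Lambda=\psi(\kappa)\Delta/2$. Lemma 8 with $H=\kappa$ then gives
$$M'/R\le2\alpha(1+O(1/K))/K^2 .$$
This is false for $\alpha=0$. For $\alpha>0$ and large $K$, it contradicts
$$\frac{M'}R\ge\min\Big\{\frac13,\ \frac{2\alpha}{(1-\epsilon)K^2+2}\Big\}.$$
This completes the proof. ∎

### A.3 Proof of Theorem 3

The quantity $E_*$ is nondecreasing in $\sigma$, and the claimed bound equals $c\Delta$ once $\sigma\ge\kappa\max(1,\Delta/\sqrt n)$. We may therefore assume $\sigma\le\kappa\max(1,\Delta/\sqrt n)$. Fix a tuning with $E<\Delta/2$, since any other tuning satisfies the bound. Put $H=\kappa+4\sigma$ and $G=\min(\gamma,H)$.

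**The penalty is small near the center.** We claim that
$$\lambda_j\le\Lambda:=125\,G\kappa\Delta/H\quad\text{for some } |j-n/2|\le2\Delta. \tag{11}$$
If $\sigma\le\kappa$ or $\gamma\ge H$, this follows from Lemma 6. Otherwise $G=\gamma$, $H\le5\sigma$ and $\sqrt n\le\kappa\Delta/\sigma$.

In that case, add noise uniform on $[-\sigma,\sigma]$ to the bump of Lemma 6. The function $\Psi(y)=\mathbb E\psi(y-\xi_1)$ is $(\gamma/\sigma)$-Lipschitz. The sequence
$$V_k=\sup_y\Big|\sum_{i\le k}\big(1\{\xi_i\le y\}-\mathbb P(\xi_i\le y)\big)\Big|$$
is a submartingale, and $\mathbb P(V_n>y)\le2e^{-2y^2/n}$ (Massart 1990). Hence $\mathbb EV_n^2\le n$. By Doob's inequality, $\max_kV_k\le2\sqrt n$ with probability at least $3/4$. Choose an outcome on which this holds and the error is less than $\Delta/2$.

We have $\psi(y-\xi)=-\gamma+\int_{-\gamma}^\gamma1\{\xi\le y-y'\}\,dy'$, and any interval $I$ meets at most three true segments. So for all $I$ and $y$,
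$$\Big|\sum_{k\in I}\psi(y-x_k)-|I|\Psi(y)\Big|\le\frac{\gamma\kappa\Delta}\sigma+24\gamma\sqrt n\le\Lambda. \tag{12}$$

There is a boundary $j$ with $|j-n/2|\le2\Delta$. Reversing time if necessary, assume that $\mu_j<\mu_{j+1}$, and choose $y$ between these values. Let $I_-$ be the maximal interval ending at $j$ on which $\mu\le y$. Let $I_+$ be the maximal interval starting at $j+1$ on which $\mu\ge y$. At their outer boundaries $u\le0$, while $u_j=\lambda_j$. Therefore
$$\sum_{k\in I_-}\psi(y-x_k)\ge\lambda_j,\qquad \sum_{k\in I_+}\psi(y-x_k)\le-\lambda_j .$$
Applying (12) to $I_-$ if $\Psi(y)\le0$, and to $I_+$ otherwise, proves (11).

For large $K$, Lemma 7 now supplies an index $t$ satisfying (8) with
$$s\le G/10,\qquad \chi\Delta\le625\,G\kappa/(HK^2). \tag{13}$$

**The outlier term.** For $M\ge1$, take $R=\lceil\min\{K^2MH/(1400\kappa),\Delta/2\}\rceil$ and $M'=\min(M,\lfloor R/2\rfloor)$. Then $M'/R>700\kappa/(HK^2)$. So Lemma 8 and (13) force $E\ge R$.

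**The noise term.** Put $\omega=1300\kappa/(\sigma K^2)$, which is at most $1/6$ for large $C$. Now let $R$ be any integer with $484\le R\le\Delta/4$. Take the staircase with $a=t-2R$, no outliers, and noise $\sigma\varepsilon_k$, where the $\varepsilon_k$ are independent uniform signs. Consider the three independent events
$$\sum_{t-R<k\le t}\varepsilon_k\le-3\omega R-11\sqrt R,$$
$$\max_{\ell\le2R}\Big|\sum_{t-R-\ell<k\le t-R}\varepsilon_k\Big|\le2\sqrt R,\qquad \max_{\ell\le\Delta}\Big|\sum_{t<k\le t+\ell}\varepsilon_k\Big|\le\sqrt{2\Delta}.$$
The last two each have probability at least $1/2$, by Kolmogorov's inequality. For the first, use the standard binomial lower bound: a sum of $R$ signs is at most $-y$ with probability at least $c_0e^{-C_0y^2/R}$, for $0\le y\le R$. The intersection thus has probability at least $c_1e^{-C_1\omega^2R}$, with absolute constants.

Suppose that on this intersection a minimizer has error less than $R$. Then (9) applies. It gives $\psi(v-\sigma)\le s$ and $\psi(v+\sigma)\ge-s$, so $|v|\le\sigma+s$. Since $2\sigma+s\le H$, the value $\psi(v-x_k)$ is at least $G$ on the low step, at most $-G$ on the high step, and in $[-G,G]$ on the middle step.

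If $i<R$, the first average in (9) would be at least $G/3>s$. The case $j>n-R$ is excluded in the same way. Hence $|i-a|<R$ and $|j-b|<R$, so that
$$R<t-i<3R,\qquad \Delta/4<j-t<\Delta .$$
The averages $\bar\varepsilon_-$ and $\bar\varepsilon_+$ of the signs over $(i,t]$ and $(t,j]$ therefore satisfy
$$\bar\varepsilon_-\le-\omega-3/\sqrt R,\qquad |\bar\varepsilon_+|\le3/\sqrt R\le1/2 .$$

Write $\psi(v\pm\sigma)=A_0\pm A_1$, where $A_1\ge0$. By (9) and monotonicity,
$$A_0-A_1\bar\varepsilon_-\le S_i,\qquad A_0-A_1\bar\varepsilon_+\ge-S_j. \tag{14}$$
In particular $|A_0|\le s+A_1/2$. If neither of $v\pm\sigma$ is clipped by $\psi$, then $A_1=\sigma$. Otherwise $|A_0|+A_1=\gamma$, and so $A_1\ge\gamma/2$. In both cases $A_1\ge G\sigma/H$. Subtracting the inequalities in (14) yields
$$G\sigma\omega/H\le S_i+S_j\le2\chi\Delta,$$
which contradicts (13) and the choice of $\omega$.

Thus the error is at least $R$ with probability at least $c_1e^{-C_1\omega^2R}$. Choose
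$$R=\Big\lfloor\min\Big\{\frac\Delta4,\ \frac{\log(1/\delta)}{2C_1\omega^2}\Big\}\Big\rfloor .$$
For large $C$ we have $R\ge484$, and the probability is at least $c_1\sqrt\delta>\delta$. Hence $E\ge R$. Together with the outlier term, this proves the theorem. ∎

### A.4 Proof of Proposition 4

Take the index $t$ of Lemma 7, which does not depend on $(\lambda,\gamma)$. Reversing time if necessary, assume $t\ge n/2$. Use the data of Lemma 8 with $H=\kappa$ and $M'=\min(M,\lfloor R/2\rfloor)$. In addition, raise the signal to $-\kappa$ on $(p,p+\Delta]$, where $p=\lfloor n/2\rfloor-5\Delta$. The resulting signal is admissible.

Suppose that for some $(\lambda,\gamma)$ a minimizer avoids both failures. It then has an upward jump $j_1$ near $p$ and a downward jump $j_2$ near $p+\Delta$. Since $\mu\ge-2\kappa$, the last case in the proof of Lemma 6 gives $\lambda_{j_1}+\lambda_{j_2}\le G\Delta$. So Lemma 7 applies with $\Lambda=G\Delta/2$.

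The proof of Lemma 8 now has one extra case, in which $i$ is near an end of the added bump. There $t-i\ge3\Delta$, and at most $3\Delta/2$ samples of $(i,t]$ differ from $-2\kappa$. Hence $\phi_-\ge1/2$, which (10) excludes. We again obtain $M'/R\le2(1+O(1/K))/K^2$, and reach the same contradiction as in A.2. ∎
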